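\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\rhat}{\widehat{\rho}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathsf{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Prob}{\mathbb{P}}

\title{A Short Proof That Adaptivity Does Not Help\\ for State Tomography in Trace Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

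\begin{document}
\maketitle

\begin{abstract}
Chen, Huang, Li, Liu and Sellke proved that learning a $d$-dimensional quantum state to trace distance $\eps$ takes $\Omega(d^3/\eps^2)$ incoherent (single-copy) measurements, even when these are chosen adaptively. We give an elementary and self-contained proof, about a page and a half long. It shows that for all $d\ge2$, $n\geq 0$ and $\eps>0$, an algorithm making $n$ measurements succeeds with probability at most
\[
  \Bigl(23\,\eps\sqrt{1+n/d^3}\Bigr)^{d^2-1}.
\]
The idea is to perturb the unknown state using a uniformly random \emph{state}, in place of a Gaussian matrix, and then to change variables. The proof needs no eigenvalue estimates for random matrices, no concentration of measure, and no information theory.
\end{abstract}

\section{Introduction}

In \emph{quantum state tomography}, a learner measures $n$ copies of an unknown mixed state $\rho\in\mathbb{C}^{d\times d}$ and must produce a state $\rhat$ with $\tn{\rho-\rhat}\le\eps$. In the \emph{coherent} setting, where all copies can be measured jointly, the optimal number of copies is $\Theta(d^2/\eps^2)$~\cite{HHJ,OW}. In the \emph{incoherent} setting the copies are measured one at a time. There $O(d^3/\eps^2)$ copies suffice~\cite{KRT,GKKT}, and measurements fixed in advance cannot do better~\cite{HHJ}.

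Chen, Huang, Li, Liu and Sellke~\cite{CHLLS} showed that \emph{adaptive} measurements cannot do better either. Their main theorem says that for $d\ge d_0$ and $\eps<\eps_0$, where $d_0$ and $\eps_0$ are absolute constants, every algorithm making $o(d^3/\eps^2)$ adaptive incoherent measurements fails with probability $1-o(1)$. The rate has since been rederived and generalized several times~\cite{ADLY,KLMR,NZ}. Each of these proofs builds its hard instance from a random matrix whose spectrum has to be controlled.

\paragraph{Our Results.}
We give a simpler proof of this theorem, in a stronger and explicit form.

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Let $d\ge2$ and $\eps\le1/100$. No algorithm making at most $10^{-4}d^3/\eps^2$ adaptive incoherent measurements learns every state to trace distance $\eps$ with probability greater than $3^{-(d^2-1)}$.
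\end{theorem}

\noindent
The paper~\cite{CHLLS} also contains an adaptive algorithm for learning in infidelity. That is a separate result, which we do not revisit.

\paragraph{Our Techniques.}
We shift the unknown state by $\Delta=\delta(\tau-I/d)$, where $\tau$ is uniform on the set of all states. This choice removes the two tasks for which random matrix theory was used. First, the analysis of the likelihood needs only a \emph{lower} bound on $\Delta$, and $\tau\succeq0$ supplies one for free. Second, $\Delta$ must be unlikely to fall in any small trace norm ball. This holds because a traceless Hermitian matrix is a multiple of a difference of two states, so Fubini's theorem compares the volume of the ball with that of the state space. Finally, our prior is flat, so one translation bounds the success probability and the posterior never has to be examined.

\paragraph{Comparison to Prior Work.}
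The closest argument is the original one~\cite{CHLLS}. From it we take the key idea of fixing a transcript and applying Jensen's inequality to its likelihood under a mean-zero perturbation. Lemma~\ref{lem:shift} is a one-sided version of that step. The remainder of their proof uses a conditioned Gaussian orthogonal ensemble and a tail bound for its norm, good events for the state and for the transcript, a volume ratio estimated through the joint eigenvalue density, and a passage from posteriors to estimators. None of these appears here.

The later proofs treat more general problems, which we do not. For the present problem they use the following tools.
\begin{itemize}
\item Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY} use Assouad's method. They need an operator norm bound for random signed sums of matrices, a correction for the sums that do not give states, a comparison of trace and Hamming distance, and a mutual information bound for adaptive protocols.
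\item Keskin, Luo, Majid and Radzihovsky~\cite{KLMR} use Fano's inequality, the chain rule for Fisher information, and a log-Sobolev inequality for a truncated Gaussian prior. Their small-ball estimate rests on Gaussian concentration and Anderson's inequality.
\item Nayak and Zhou~\cite{NZ} use the same chain rule and the van Trees inequality for a smoothly truncated Gaussian prior. Confidence amplification and operator norm localization then convert expected squared error into trace distance.
\end{itemize}
These three bounds are stated for a fixed success probability, $0.99$ or $2/3$. Ours, like that of~\cite{CHLLS}, shows that the success probability vanishes.

The two geometric facts that we use are classical, and we prove both. Lemma~\ref{lem:variance} also follows from the description of the uniform (Hilbert--Schmidt) measure in~\cite{ZS}. Lemma~\ref{lem:ball} is a weak form of the Rogers--Shephard inequality~\cite{RS}, obtained by their overlap argument. Aubrun and Szarek~\cite{AS} earlier used an inequality of Rogers and Shephard to compare the state space with the trace norm ball, in their study of separable states. Translating the parameter under the prior is also an old device in estimation theory, see e.g.~\cite{ZZ}. Our contribution is the choice of prior and perturbation that makes these few ingredients sufficient.

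\paragraph{Additional Related Work.}
Lowe and Nayak~\cite{LN} handled adaptive measurements drawn from a restricted set. The posterior method of~\cite{CHLLS} has been extended to measurements on several copies~\cite{CLL} and to channels~\cite{BGM}. The optimal rates for measurements on a bounded number of copies, and for states of bounded rank, are determined in~\cite{KLMR,NZ}.

\section{Technical Overview}

\paragraph{Notation.}
Throughout, $d\ge2$ and $N=d^2-1$. For Hermitian $X$, the trace norm $\tn{X}$ is the sum of the absolute values of its eigenvalues. We write $A\succeq B$ when $A-B$ is positive semidefinite (psd).

\subsection{Preliminaries}

\paragraph{States and Volumes.}
Let $U$ and $U_0$ be the spaces of $d\times d$ Hermitian matrices of trace $1$ and trace $0$. They are translates of each other and have real dimension $N$. The set of states is $\cS=\{\rho\in U:\rho\succeq0\}$. We give $U$ and $U_0$ the same Lebesgue measure, scaled so that $\Vol(\cS)=1$. If $A$ is psd and $\tr A<1$, then $\{\rho\in U:\rho\succeq A\}=A+(1-\tr A)\cS$. Hence
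\begin{equation}\label{eq:copy}
  \Vol\{\rho\in U:\rho\succeq A\}=(1-\tr A)^N .
\end{equation}

\paragraph{Measurements.}
As in~\cite{CHLLS}, a measurement (POVM) is a finite family of psd matrices $\{M_z\}$ that sum to $I$. On the state $\rho$ it returns $z$ with probability $\tr(M_z\rho)$. We discard elements equal to zero, since they are never observed.

\subsection{Lower Bound}

Here is where $d^3/\eps^2$ comes from. Take $\rho\succeq I/(2d)$, and let $\delta$ be a large constant times $\eps$. The shift $\Delta$ multiplies the probability of any one outcome by a random factor with mean $1$ and variance $O(\delta^2/d)$. On average over $\Delta$, every transcript therefore keeps an $e^{-O(n\delta^2/d)}$ fraction of its probability. So if an algorithm finds $\rho$ from copies of $\rho$ with probability $P$, then it finds $\rho$ from copies of $\sigma=\rho+\Delta$ with probability at least $Pe^{-O(n\delta^2/d)}$.

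The latter task is hard even for someone who knows $\sigma$ exactly, because it amounts to guessing $\Delta$ to within $\eps$. A volume comparison shows that this succeeds with probability at most $O(\eps/\delta)^N=e^{-\Omega(d^2)}$. Thus $P$ is small unless $n\eps^2/d=\Omega(d^2)$.

\section{Proof of Lower Bound}

\subsection{Lower Bound Framework}

We bound the success probability on average over a prior. By conditioning on the algorithm's internal randomness, we may assume that it is deterministic.

\begin{definition}[Tree representation]
A deterministic algorithm making $n$ adaptive incoherent measurements is a rooted tree with all leaves at depth $n$. Each internal node carries a POVM and has one child per outcome. Each leaf $\bx$ carries an output $\rhat_\bx\in\cS$.
\end{definition}

\noindent
If $M_1,\dots,M_n$ are the POVM elements along the path to $\bx$, then on input $\rho\in\cS$ this leaf is reached with probability
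\[
  p_\rho(\bx)=\prod_{i=1}^n\tr(M_i\rho).
\]
We use only this product form and the identity $\sum_\bx p_\rho(\bx)=1$.

\subsection{Construction of Hard Distribution}

The unknown state is drawn uniformly from
\[
  \cK=\{\rho\in U:\rho\succeq I/(2d)\}.
\]
By~\eqref{eq:copy}, $\Vol(\cK)=2^{-N}$. For the analysis, fix $0<\delta\le1/4$, let $\tau$ be uniform on $\cS$, and put
\[
  \Delta=\delta\,(\tau-I/d).
\]
We need two facts about $\cS$. Each has a one-paragraph proof, given in Section~\ref{sec:geometry}.

\begin{lemma}\label{lem:variance}
For every psd $M$ of trace $1$, the random variable $\tr(M\tau)$ has mean $1/d$ and variance at most $1/d^3$.
\end{lemma}

\begin{lemma}\label{lem:ball}
A trace norm ball of radius $\eps$ in $U_0$ has volume at most $(2\eps)^N$.
\end{lemma}

\noindent
Since $\Delta$ is uniform on a subset of $U_0$ of volume $\delta^N$, Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:guess}
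  \Prob_\Delta\bigl[\tn{X-\Delta}\le\eps\bigr]\le(2\eps/\delta)^N
  \qquad\text{for every }X\in U_0 .
\end{equation}

\subsection{Likelihood Under a Random Shift}

\begin{lemma}\label{lem:shift}
Let $\rho\in\cK$. Then $\rho+\Delta$ is always a state, and for every leaf $\bx$,
\[
  p_\rho(\bx)\le e^{4n\delta^2/d}\,\E_\Delta\, p_{\rho+\Delta}(\bx).
\]
\end{lemma}

\begin{proof}
Since $\tau\succeq0$, we have $\Delta\succeq-I/(4d)\succeq-\rho/2$. Hence $\rho+\Delta\in\cS$, and the ratios
\[
  a_i=\frac{\tr(M_i\Delta)}{\tr(M_i\rho)}
\]
satisfy $a_i\ge-1/2$. The denominator is at least $\tr(M_i)/(2d)$, so Lemma~\ref{lem:variance} applied to $M_i/\tr(M_i)$ gives
\[
  \E a_i=0,\qquad \E a_i^2\le(2d)^2\,\frac{\delta^2}{d^3}=\frac{4\delta^2}{d}.
\]
By Jensen's inequality and the bound $\log(1+a)\ge a-a^2$, valid for all $a\ge-1/2$,
\[
  \log\E\frac{p_{\rho+\Delta}(\bx)}{p_\rho(\bx)}
  =\log\E\prod_{i=1}^n(1+a_i)
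  \ge\sum_{i=1}^n\E\log(1+a_i)
  \ge-\frac{4n\delta^2}{d}.\qedhere
\]
\end{proof}

\subsection{Main Lower Bound}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n\ge0$ and $\eps>0$, and let $\rho$ be uniform on $\cK$. The output $\rhat$ of any algorithm making $n$ incoherent, possibly adaptive, measurements of $\rho$ satisfies
\[
  \Prob\bigl[\tn{\rho-\rhat}\le\eps\bigr]\le\Bigl(23\,\eps\sqrt{1+n/d^3}\Bigr)^{d^2-1}.
\]
\end{theorem}

\begin{proof}
Take $\delta=\frac14(1+n/d^3)^{-1/2}$, so that $4n\delta^2/d\le d^2/4\le N/3$. Then
\begin{align*}
  \Prob\bigl[\tn{\rho-\rhat}\le\eps\bigr]
  &=2^N\sum_\bx\int_\cK p_\rho(\bx)\,\ind\bigl\{\tn{\rho-\rhat_\bx}\le\eps\bigr\}\de\rho\\
  &\le 2^Ne^{N/3}\sum_\bx\E_\Delta\int_\cK p_{\rho+\Delta}(\bx)\,\ind\bigl\{\tn{\rho-\rhat_\bx}\le\eps\bigr\}\de\rho\\
  &\le 2^Ne^{N/3}\int_\cS\sum_\bx p_\sigma(\bx)\,\Prob_\Delta\bigl[\tn{\sigma-\rhat_\bx-\Delta}\le\eps\bigr]\de\sigma\\
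  &\le 2^Ne^{N/3}\,(2\eps/\delta)^N .
\end{align*}
The second line is Lemma~\ref{lem:shift}. For the third, fix $\Delta$, substitute $\sigma=\rho+\Delta$, enlarge the domain from $\cK+\Delta$ to $\cS$, and then move the expectation inside. The fourth uses~\eqref{eq:guess}, together with $\sum_\bx p_\sigma(\bx)=1$ and $\Vol(\cS)=1$. The last expression equals $\bigl(16e^{1/3}\eps\sqrt{1+n/d^3}\bigr)^N$, and $16e^{1/3}<23$.
\end{proof}

The theorem of~\cite{CHLLS} follows, with $d_0=2$ and $\eps_0=1/100$.

\begin{corollary}\label{cor:main}
Suppose that $\eps\le1/100$, $n\ge1$, and $\kappa:=n\eps^2/d^3\le10^{-4}$. Then the success probability is at most $\min\{3^{-(d^2-1)},\,11\sqrt\kappa\}$. In particular, if $n=o(d^3/\eps^2)$, then $\tn{\rho-\rhat}>\eps$ with probability $1-o(1)$, whether or not $d$ grows.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the bound $b^N$, where $b=23\sqrt{\eps^2+\kappa}\le23\sqrt2/100<1/3$. Since $\eps^2\le d^3\kappa$, we also have $b\le33\,d^{3/2}\sqrt\kappa$. Hence $b^N\le33\,d^{3/2}\,3^{2-d^2}\sqrt\kappa\le11\sqrt\kappa$.
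\end{proof}

\section{Two Volume Computations: Proofs of Lemmas~\ref{lem:variance} and~\ref{lem:ball}}
\label{sec:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The mean is linear in $M$ and the variance is convex in $M$, so it suffices to treat rank-one projections. Conjugation by a unitary preserves $\cS$ and its volume measure, so it suffices to treat the entry $\tau_{11}$. For $0<t<1$, each matrix in $U$ with top left entry $t$ can be written uniquely as
\[
  \begin{pmatrix} t&\sqrt{t(1-t)}\,v^\dagger\\ \sqrt{t(1-t)}\,v&(1-t)W\end{pmatrix}
  =D_t\begin{pmatrix}1&v^\dagger\\ v&W\end{pmatrix}D_t,
  \qquad D_t=\diag\bigl(\sqrt t,\sqrt{1-t},\dots,\sqrt{1-t}\bigr),
\]
where $v\in\mathbb{C}^{d-1}$ and $W$ is Hermitian of trace $1$. Whether this matrix is psd depends on $(v,W)$ but not on $t$. There are $2(d-1)$ real coordinates in $v$ and $(d-1)^2-1$ in $W$. The slice of $\cS$ on which $\tau_{11}=t$ therefore has volume proportional to
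\[
  \bigl(t(1-t)\bigr)^{d-1}(1-t)^{(d-1)^2-1}=t^{d-1}(1-t)^{d^2-d-1}.
\]
So $\tau_{11}$ has the $\mathrm{Beta}(d,d^2-d)$ distribution, whose mean is $1/d$ and whose variance is $\frac{d-1}{d^2(d^2+1)}\le\frac1{d^3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By translation and scaling, it suffices to treat $B=\{X\in U_0:\tn X\le1\}$. For $X\in B$, the positive part $X_+$ has trace $\tn X/2\le1/2$. If $\rho\in U$ and $\rho\succeq X_+$, then both $\rho$ and $\rho-X$ are states. By Fubini's theorem and~\eqref{eq:copy},
\[
  1=\Vol(\cS)^2=\int_{U_0}\Vol\{\rho\in\cS:\rho-X\in\cS\}\de X
  \ge\int_B(1-\tr X_+)^N\de X\ge2^{-N}\Vol(B).\qedhere
\]
\end{proof}

\section{Conclusion}

We derived the $\Omega(d^3/\eps^2)$ lower bound for adaptive incoherent tomography, with exponentially small success probability, from Jensen's inequality, a translation, and two short volume computations. The algorithm enters only through the product form of its likelihood. Theorem~\ref{thm:main} therefore holds unchanged for any joint POVM on the $n$ copies whose elements are sums of tensor products of $n$ psd matrices: treat each product as its own outcome. It would be interesting to find equally short proofs of the bounds for low-rank states and for measurements on several copies~\cite{KLMR,NZ}. Our argument does not apply directly to these, because the shift does not preserve rank, and the likelihood of an entangled measurement need not split into linear factors.

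\end{document}
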